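\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,top=3cm,bottom=3cm,left=3.2cm,right=3.2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\dist}{dist}

\title{A consistent hashing approach to network cloud storage\\ with hard capacities and Hall slack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consistent hashing makes the placement of data a function of the current system and of a random seed, in such a way that a small change in the system moves little data. We show that this can be achieved on an arbitrary storage network, with every item placed and no capacity exceeded, provided that Hall's condition holds with a relative slack $\eps$. Items have equal size, and each may require up to $r$ copies on distinct resources. If the total capacity is at most $n$, adding or removing one item or one storage slot, independently of the seed and without losing the slack, moves $(r\eps^{-1}\log n)^{O(1)}$ copies with high probability. No assumption is made on the degrees or on the size of the capacities. The expected utility of the placement is within $\eps$ per copy of the optimum, for slot utilities in $[0,1]$, and with high probability a decentralized algorithm finds it in time $(r\eps^{-1}\log n)^{O(1)}$. Without slack, or if exact optimality is required, linear data movement can be unavoidable.
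\end{abstract}

\noindent\textbf{AMS subject classification.} 91A43, 68W20, 68W15, 90C27

\section{Introduction}

Large storage systems change continuously: data are created and erased, and machines join and leave. A standard way to cope with this is consistent hashing \cite{Karger, TR, CRUSH}. The position of every item is made a function of the \emph{current} system and of a random seed, and the function is designed so that a small change of the system displaces few items. The placement then does not depend on the order in which events occurred, it can be rebuilt after a failure without any log, and it reveals nothing about the past. In the theory of data structures this property is called strong history independence \cite{Hartline}.

Hard capacities make such a function difficult to design, since one displaced item may displace another. When every item can be stored on every machine, the problem was solved in \cite{MTZ}, with improved bounds in \cite{AKT}. The case in which each item has two uniformly random machines is treated in \cite{NSW, BKSS}. When the admissible machines are prescribed by an arbitrary graph, the closest result is due to Yoshida and Zhang \cite{YZ}. They construct a $(1-\eps)$-approximate maximum matching whose law moves by $\Delta^{O(1/\eps)}$ in Wasserstein distance when an edge is deleted, where $\Delta$ is the maximum degree, and one for which the bound is $\sqrt n\,(\eps^{-1}\log n)^{O(1/\eps)}$. An approximate matching, however, leaves some items unplaced, and forcing it to place all of them requires $\eps$ of order $1/n$. If dependence on the history is allowed, the difficulty disappears, because spare capacity yields short augmenting paths (see, e.g., \cite{BHR}).

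An arbitrary graph, hard capacities and the need to place every item occur together in the peer-to-peer storage model of Fagnani and Franci \cite{FF} (see also \cite{FFG, FF2}), where each unit of a network backs up its data on its neighbors. They prove that a noisy best response dynamics completes the allocation under Hall's condition. Under the strict form of that condition, the dynamics forgets its initial state and, as the noise vanishes, concentrates on the maxima of a potential. They single out the number of data moves as a cost to be controlled, and they leave open the convergence time and the case of several copies on distinct resources. Their limit allocation turns out to be fragile: a single new item can force a constant fraction of all the data to move, even when half of the capacity is spare (Example \ref{ex: optimum}).

In this paper we construct a consistent placement for that model, with multiple copies. Assume that there are at most $n$ storage slots, that each item needs at most $r$ copies, and that Hall's condition holds with relative slack $\eps$. We prove that: (i) every copy is placed, all capacities are respected, and the expected loss in the reliability and congestion part of the potential is at most $\eps$ per copy, for utilities scaled to $[0,1]$; (ii) for any two fixed systems of this kind that differ by one item or one slot, the placements differ in $(r\eps^{-1}\log n)^{O(1)}$ copies with high probability; (iii) with high probability the placement is reached in time $(r\eps^{-1}\log n)^{O(1)}$, using only communication between neighbors. The main result is (ii). It holds for all degrees and all capacities, including capacity one. The exponents that we obtain are large, and our algorithm is different from the dynamics of \cite{FF}, whose speed we do not study.

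The algorithm has two stages. In the first, congested slots charge tolls, and each item draws a shortlist of slots from a noisy best response whose noise is frozen in the seed. The tolls form a quantal response equilibrium \cite{MP}, closely related to proportional allocation \cite{AZM} and to unbalanced matrix scaling \cite{CPSV}. The idea of sparsifying a graph by sampling from a regularized fractional solution is used in \cite{YZ}. In the second stage, empty slots compete for items through a deferred acceptance procedure \cite{GS, Fleiner} with increasing bids, as in an auction \cite{DGS}. Deferred acceptance was brought to history independent hashing in \cite{BG}, and the analysis of its rejection chains by deferred decisions appears in \cite{IM}.

The new difficulty is a conflict inside the second stage. To stop a chain of displacements, slots must be allowed to give up at random. To place every item, the slots that are needed must never give up. We forbid giving up at low bids, and prove that the slots which remain at low bids cannot sustain a long chain. This is a percolation argument in the spirit of \cite{Beck}. It rests on a container lemma, in the style of \cite{KW}, which counts connected sets of slots by their Hall surplus instead of their size.

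The rest of this section defines the model and shows that the slack and the approximation are both necessary. Section \ref{sec: algorithm} introduces the tolls and the algorithm. Section \ref{sec: analysis} contains the proofs of (i), (ii) and (iii), which are Theorems \ref{theo complete}, \ref{theo movement} and \ref{theo time}. Section \ref{sec: conclusions} lists some open questions.

\subsection{The model}

An \emph{instance} $I$ consists of a finite set $\mc A$ of data \emph{atoms} and a finite set $\mc S$ of \emph{slots}. A slot $s$ can hold one copy of one atom and has a value $v_s\in[0,1]$. An atom $a$ needs $r_a\geq 1$ copies, and the sets of slots on which it may place them are the bases of a matroid on $\mc S$ of rank $r_a$, with rank function $\rho_a$. We write $N_a=\{s\,|\,\rho_a(\{s\})=1\}$ for the set of slots accessible to $a$, and $m=\sum_a r_a$ for the total number of copies.

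An \emph{allocation} is a family $Q=(Q_a)_{a\in\mc A}$ of pairwise disjoint sets of slots such that $Q_a$ is a basis for $a$. Its value is $V(Q)=\sum_a\sum_{s\in Q_a}v_s$, and $V^*$ denotes the largest value of an allocation. The example to keep in mind is the following.

\begin{example}\label{ex: network}
In \cite{FF}, the units are the nodes of a directed graph. Unit $x$ owns $\alpha_x$ atoms, to be stored on its out-neighbors, and acts as a resource with slots $(x,1),\dots,(x,\beta_x)$. To require $r_a$ copies on distinct resources, let $\rho_a(B)$ be the minimum of $r_a$ and the number of out-neighbors of the owner of $a$ that have a slot in $B$. The model of \cite{FF} is the case $r_a=1$. Put
$$v_{(y,j)}=\lambda_y-k_c\,j/\beta_y ,$$
where $\lambda_y$ is the reliability of $y$ and $k_c\geq0$ is the congestion parameter. After an affine change of scale, these numbers lie in $[0,1]$. If $W_y$ copies are stored on $y$, the potential of \cite{FF} without its aggregation term is, up to a constant, $\Psi=\sum_y\sum_{j=1}^{W_y}v_{(y,j)}$. The slots of a resource are interchangeable and their values do not increase with $j$. Hence $\Psi(Q)\geq V(Q)$ and $\max\Psi=V^*$.
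\end{example}

For $B\subseteq\mc S$, define
$$g(B)=\sum_{a\in\mc A}\big(r_a-\rho_a(\mc S\setminus B)\big),\qquad \sigma(B)=|B|-g(B).$$
Thus $g(B)$ counts the copies that are forced into $B$, and $\sigma(B)$ is the \emph{surplus} of $B$. The function $g$ is nondecreasing, $g(\emptyset)=0$, $g(\mc S)=m$, and $\sigma$ is submodular. The following form of Hall's theorem is classical \cite{EF}.

\begin{theorem}
An allocation exists if and only if $g(B)\leq|B|$ for all $B\subseteq \mc S$.
\end{theorem}

We say that an instance has \emph{slack} $\eps$ if
\begin{equation}\label{slack}
g(B)\leq(1-\eps)|B|\qquad\forall B\subseteq\mc S .
\end{equation}
In Example \ref{ex: network} with single copies, this reads $\sum_{x\in U}\alpha_x\leq(1-\eps)\sum_{y\in N(U)}\beta_y$ for every set $U$ of units, where $N(U)$ is the set of out-neighbors of $U$.

Throughout the paper we fix $\eps\in(0,1)$ and integers $r\geq1$ and $n\geq 20/\eps$. An instance is \emph{admissible} if it has slack $\eps$, if $|\mc S|\leq n$, and if $r_a\leq r$ for all $a$. In particular, $|\mc A|\leq m\leq n$. Atoms and slots carry names from a fixed countable ordered set. Two instances are \emph{adjacent} if one is obtained from the other by deleting one atom, or by deleting one slot and restricting the matroids. In the latter case the ranks $r_a$ do not change, because (\ref{slack}) gives $g(\{s\})=0$.

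A \emph{placement rule} assigns an allocation $Q(I)=Q(I,\omega)$ to every admissible instance $I$ and every value of a random seed $\omega$. The same seed is used for all instances, and instances are always chosen independently of it. Data movement is measured by
$$\dist(Q,Q')=\sum_a|Q_a\,\triangle\, Q'_a| ,$$
where an absent atom has the empty set of slots. We want $\dist(Q(I),Q(I'))$ to be small whenever $I$ and $I'$ are adjacent. The next two examples show what cannot be expected.

\begin{example}\label{ex: path}
Take resources $y_0,\dots,y_t$ with three slots each. For $1\leq i\leq t$, take three single-copy atoms with access to $y_{i-1}$ and $y_i$. If we add two atoms with access only to $y_0$, at most one atom of the $i$-th triple fits in $y_{i-1}$. If instead we add two atoms with access only to $y_t$, at least two atoms of the $i$-th triple must be in $y_{i-1}$. These two instances are joined by four steps between adjacent instances. Hence, for every placement rule, one of the steps has expected distance at least $t/4$. All five instances satisfy $\sigma(B)\geq1$ for $B\neq\emptyset$, so they have slack $1/(3t+3)$. The movement must therefore grow at least like $1/\eps$, and under the strict Hall condition alone it can be linear in the number of slots.
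\end{example}

\begin{example}\label{ex: optimum}
Give value $1$ to the slots of Example \ref{ex: path}. For each of its $3t+4$ atoms, add to all five instances two slots of value $0$ that no other atom can use. The instances now have slack $1/2$. An optimal allocation uses only the old slots, so the lower bound $t/4$ still holds for every rule that maximizes $V$ exactly. In particular, it holds for every coupling of the zero-noise limits of the dynamics of \cite{FF}, with the congestion and aggregation parameters set to zero.
\end{example}

Small capacities are the difficult case of our problem. They are also the relevant one when, as in \cite{FF}, each unit should spread its data over few resources.

\begin{example}
Suppose that every unit has an amount $\alpha$ of data and an amount $\beta\geq\alpha$ of space, and that $\alpha|U|\leq(1-2\eps)\beta|N(U)|$ for all $U$. Cut the data of each unit into $t=\lceil1/\eps\rceil$ single-copy atoms. Each resource then has only $\lfloor t\beta/\alpha\rfloor\geq(1-\eps)t\beta/\alpha$ slots, the instance has slack $\eps$, and in every allocation each unit uses at most $t$ resources.
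\end{example}

\section{The toll equilibrium and the algorithm}\label{sec: algorithm}

The first stage uses the parameters
\begin{gather*}
\delta=\eps/20,\qquad b=1-7\delta,\qquad G=18\ln n,\qquad P=\lceil 2\delta^{-1}\ln n\rceil,\\
\gamma=PG,\qquad k=2\gamma/\delta,\qquad q=\lceil15\,\delta^{-2}\ln n\rceil .
\end{gather*}
Note that $b\geq1/2$, $\delta\geq 1/n$, $P\geq1/\delta$ and $(1+\delta)^P>n$. All constants hidden in $O(\cdot)$ are absolute.

Let $\pi\in\R^{\mc S}$ be a vector of \emph{tolls}, and let the $\xi_{as}$ be independent Gumbel variables, $\P(\xi_{as}>u)=1-\exp(-e^{-u})$. The utility of slot $s$ for atom $a$ is
$$\gamma v_s-\pi_s+\xi_{as}.$$
Disregarding the capacities, $a$ chooses the basis $T_a(\pi)$ of largest total utility. Ties have probability zero. By the greedy algorithm, $s\in T_a(\pi)$ if and only if $s$ is not spanned by the slots of higher utility. When $r_a=1$, the slot $s\in N_a$ is chosen with probability proportional to $e^{\gamma v_s-\pi_s}$, which is the usual noisy best response. The \emph{load} of $s$ is
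$$L_s(\pi)=\sum_a\P(s\in T_a(\pi)).$$
With $\ln_+u=\ln\max\{1,u\}$, we call $\pi$ a \emph{toll equilibrium} if
\begin{equation}\label{equilibrium}
\pi_s=k\ln_+\big(L_s(\pi)/b\big)\qquad\forall s\in\mc S .
\end{equation}

The following lemma says that a slot loses customers only through its own toll, and only at a bounded rate.

\begin{lemma}\label{lemma substitutes}
Let $\pi'\geq\pi$ and $T_a=T_a(\pi)$. Let $T_a'$ be the choice of $a$ under $\pi'$ with the same noise, possibly after the deletion of a slot other than $s$. Then
$$\P(s\in T_a\cap T'_a)\geq e^{-(\pi'_s-\pi_s)}\,\P(s\in T_a).$$
\end{lemma}
\begin{proof}
We may assume $s\in N_a$. Given the noise of the other slots, $s$ is chosen exactly when its utility exceeds a threshold in $[-\infty,\infty)$. This threshold does not increase when other utilities are lowered or another slot is deleted. It remains to note that $\P(\xi_{as}>u+t)\geq e^{-t}\,\P(\xi_{as}>u)$ for $t\geq0$, by the concavity of $z\mapsto1-e^{-z}$.
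\end{proof}

\begin{proposition}\label{prop contraction}
The map $F:\R^{\mc S}\to\R^{\mc S}$ given by
$$F_s(\pi)=\frac{k}{k+1}\Big(\pi_s+\ln_+\big(L_s(\pi)/b\big)\Big)$$
preserves the coordinatewise order and contracts the maximum norm by a factor $k/(k+1)$. Its fixed point is the unique toll equilibrium.
\end{proposition}
\begin{proof}
By Lemma \ref{lemma substitutes}, $e^{\pi_s}L_s(\pi)$ is nondecreasing in $\pi$. So is $e^{\pi_s}\max\{1,L_s(\pi)/b\}$, and hence so is $F_s$. Adding a constant $t$ to all the tolls changes no choice, and therefore adds $kt/(k+1)$ to every $F_s$. These two properties give the contraction. Finally, $F(\pi)=\pi$ is equivalent to (\ref{equilibrium}).
\end{proof}

From now on, $\pi$ is the toll equilibrium and $L_s=L_s(\pi)$.

\subsection{The algorithm}

The second stage uses the further parameters
$$d=q^2r,\qquad p=\frac{\delta^3}{16d^2},\qquad \eta=\frac{p}{3qP},\qquad M=\lceil5\eta^{-1}\ln n\rceil .$$
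The seed contains $q$ independent copies $\xi^1,\dots,\xi^q$ of the noise. In addition, it \emph{marks} each triple $(s,a,\ell)$, formed by the name of a slot, the name of an atom and a positive integer, independently with probability $\eta$.

\begin{enumerate}
\item (SHORTLISTS) Let $T_a^i$ be the choice of $a$ under the tolls $\pi$ and the noise $\xi^i$. The \emph{shortlisted instance} $J$ is obtained by replacing $\rho_a(B)$ with $\rho_a\big(B\cap(T^1_a\cup\dots\cup T_a^q)\big)$.

\item (AUCTION) This stage runs on $J$, so $N_a$ now denotes the shortlist of $a$. Put $w_s=\lfloor v_s/\delta\rfloor$. The \emph{list} of slot $s$ consists of the \emph{offers} $(s,a,\ell)$ with $s\in N_a$ and $1\leq\ell\leq2P+w_s$, sorted by increasing \emph{level} $\ell$ and then by the name of $a$.
\begin{itemize}
\item At any moment, an atom scans all the offers it has received by decreasing level, breaking ties by the name of the slot. It \emph{keeps} an offer if its slot is not spanned by the slots of the offers scanned before it, and \emph{rejects} it otherwise.
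\item A slot is \emph{occupied} if one of its offers is kept. It is \emph{active} if it is neither occupied nor retired. Initially, no offer has been made and no slot is retired.
\item An active slot may \emph{act}. If its list is exhausted, or if the next offer on it is marked and has level greater than $P$, the slot \emph{retires} for good. Otherwise it makes that offer.
\end{itemize}
Slots act one at a time, in any order. A state with no active slot is \emph{terminal}. In a terminal state, $Q_a$ is the set of slots whose offers are kept by $a$.
\end{enumerate}

A rejected offer stays rejected. Hence only the latest offer of a slot can be kept, and a slot never holds two copies. The number of offers kept by an atom is the rank of the set of slots that have made offers to it, so it never decreases. Hence a new offer causes at most one rejection, either its own or that of an older offer. As in \cite{FF}, nobody is evicted: a copy moves only when its atom prefers a slot that is empty.

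Put $\hat L_s=q^{-1}|\{(a,i)\,|\,s\in T^i_a\}|$. We call the noise \emph{regular} for $I$ if
$$|\hat L_s-L_s|\leq\delta\quad\text{and}\quad|\xi^i_{as}|\leq G/2\qquad\forall a\in\mc A,\ s\in\mc S,\ i\leq q .$$
Our placement rule $Q(I)$ is the outcome of the auction when the noise is regular. Otherwise, which happens with probability $O(n^{-4})$, it is the lexicographically first allocation of value $V^*$. The outcome does not depend on the order of the actions, by Lemma \ref{lemma order} below.

\section{Analysis of the algorithm}\label{sec: analysis}

We first show that the shortlists retain part of the slack and react little to a change in the instance. We then prove that the auction completes the allocation. The bounds on the data movement and on the time come last.

\subsection{The shortlists}

\begin{lemma}\label{lemma loads}
In an admissible instance, $0\leq\pi_s\leq2\gamma$ and $L_s\leq1-5\delta$ for all $s$.
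\end{lemma}
\begin{proof}
For $j\geq0$, let $Y_j=\{s\,|\,\pi_s-\gamma v_s>jG\}$. A slot of $Y_j$ has a positive toll, and hence a load greater than $b$. Since $\P(|\xi_{as}|>G/2)\leq2n^{-9}$, with probability at least $1-2n^{-8}$ a given atom $a$ prefers every slot outside $Y_j$ to every slot of $Y_{j+1}$. In that case $|T_a\cap Y_{j+1}|\leq r_a-\rho_a(\mc S\setminus Y_j)$. Taking expectations and summing over $a$, we get
$$b\,|Y_{j+1}|\leq g(Y_j)+2n^{-7}\leq(1-20\delta)|Y_j|+\delta .$$
If $Y_{j+1}\neq\emptyset$, then $Y_j\neq\emptyset$ and the right side is at most $(1-19\delta)|Y_j|$. In all cases $(1+\delta)|Y_{j+1}|\leq|Y_j|$, and so $Y_P=\emptyset$. Thus $\pi_s\leq\gamma+PG=2\gamma=k\delta$, and (\ref{equilibrium}) gives $\pi_s\geq 0$ and $L_s\leq be^{\delta}\leq1-5\delta$.
\end{proof}

\begin{lemma}\label{lemma change}
Let $I$ and $I'$ be adjacent admissible instances, and let $T_a$ and $T'_a$ be the choices in their toll equilibria, with the same noise. Then, summing over the common atoms,
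$$\E\sum_a|T_a\setminus T_a'|\leq3kr .$$
\end{lemma}
\begin{proof}
Since $|T_a|=|T'_a|$, the claim is symmetric, and we may assume that $I'$ has one more atom or one less slot. Primes refer to $I'$, and vectors are compared on $\mc S'$. At the tolls $\pi$, the loads in $I'$ are at least those in $I$, by Lemma \ref{lemma substitutes}. Hence $F'(\pi)\geq\pi$, and iterating $F'$ gives $\pi'\geq\pi$. We claim that
$$\pi'_s-\pi_s\leq2k\,(L'_s-L_s)\qquad\forall s\in\mc S'.$$
If $\pi'_s=\pi_s$, then $L'_s\geq L_s$ by Lemma \ref{lemma substitutes}. If $\pi'_s>\pi_s$, the claim follows from (\ref{equilibrium}), because $u\mapsto\ln_+(u/b)$ is nondecreasing and $2$-Lipschitz.

The sum of $L'_s-L_s$ over $\mc S'$ is either the rank of the new atom or the load of the deleted slot, so it is at most $r$. Therefore $\sum_s(\pi'_s-\pi_s)\leq2kr$. By Lemmas \ref{lemma substitutes} and \ref{lemma loads},
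$$\E\sum_a|T_a\setminus T'_a|\leq1+\sum_{s\in\mc S'}L_s(\pi'_s-\pi_s)\leq1+2kr,$$
where the term $1$ accounts for a deleted slot.
\end{proof}

We call an instance \emph{thin} if it has at most $n$ slots and slack $4\delta$, if $|N_a|\leq qr$ for all $a$, and if every slot belongs to at most $q$ of the sets $N_a$. Deleting an atom from a thin instance leaves it thin.

\begin{lemma}\label{lemma thin}
For an admissible instance, the noise is regular with probability $1-O(n^{-4})$. When it is regular, the shortlisted instance is thin, $\hat L_s\leq 1-4\delta$ for all $s$, and
\begin{equation}\label{value one}
\sum_s\hat L_sv_s\geq V^*-17\delta m .
\end{equation}
\end{lemma}
\begin{proof}
The variable $q\hat L_s$ is a sum of independent indicators with mean $qL_s\leq q$. By Bernstein's inequality, $\P(|\hat L_s-L_s|>\delta)\leq2e^{-\delta^2q/3}\leq2n^{-5}$. There are at most $n^2q=O(n^5)$ noise variables, and each exceeds $G/2$ in absolute value with probability at most $2n^{-9}$. This proves the first claim.

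Let the noise be regular. Lemma \ref{lemma loads} gives $\hat L_s\leq1-4\delta$, so a slot lies on at most $q$ shortlists. Every $T^i_a$ is a basis for $a$ in $J$, so the contribution of $a$ to $g(B)$ in $J$ is at most $|T^i_a\cap B|$. Averaging over $i$ gives $g(B)\leq\sum_{s\in B}\hat L_s$. Hence $J$ is thin.

Let $Q^*$ be an optimal allocation of $I$ and let $S^*$ be the set of its $m$ slots. By the optimality of $T_a^i$,
$$\sum_{s\in T_a^i}(\gamma v_s-\pi_s)\geq\sum_{s\in Q^*_a}(\gamma v_s-\pi_s)-Gr_a .$$
Averaging over $i$, summing over $a$ and using $\pi\geq0$, we get
$$\gamma\sum_s\hat L_sv_s\geq\gamma V^*-Gm-\sum_{s\in S^*}(1-\hat L_s)\pi_s .$$
If $\pi_s>0$, then $\hat L_s\geq b-\delta=1-8\delta$. Each term of the last sum is thus at most $16\delta\gamma$. Since $G\leq\delta\gamma$, (\ref{value one}) follows.
\end{proof}

\subsection{Completion of the allocation}

We now study the auction on a fixed thin instance, to which $N_a$, $g$ and $\sigma$ refer. Each list has at most $3qP$ offers, so every run is finite. Let $D$ be the set of slots whose list contains a marked offer, at any level. The events $\{s\in D\}$ are independent, and each has probability at most $p$.

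For the analysis we also need the \emph{hasty auction}, in which a slot retires at a marked offer of \emph{any} level. A state of either auction is described by the vector $z$, where $z_s$ is the number of actions performed by $s$.

\begin{lemma}\label{lemma order}
The auction has a unique terminal state $z^*$, and every state $z$ of the hasty auction satisfies $z\leq z^*$. Moreover, suppose that the same sequence of slots is invited to act in both auctions, an invitation to a slot that is not active being ignored. Then, at every moment, all the offers made in the hasty auction have been made in the auction.
\end{lemma}
\begin{proof}
Let $z$ be a state of either auction and let $z'\geq z$ be a state of the ordinary one. Every offer made in $z$ has been made in $z'$. Suppose that $s$ is active in $z$ and that $z_s=z'_s$. Then $s$ has made the same offers in the two states and is retired in neither. These offers are rejected in $z$, hence also in $z'$, and so $s$ is active in $z'$.

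It follows that a common invitation preserves the inequality $z\leq z'$. It also follows that no run of either auction can exceed a terminal state $z'$ in any coordinate. In particular, any two terminal states of the ordinary auction are equal.
\end{proof}

Given a state of either auction, let $B_j$ be the set of slots that have \emph{not} made all their offers of level at most $j$.

\begin{lemma}\label{lemma count}
For every $Z\subseteq\mc S$ and $1\leq j<2P$, the number of occupied slots in $B_j\setminus Z$ is at most $g(B_{j+1}\cup Z)-g(Z)$.
\end{lemma}
\begin{proof}
Fix an atom $a$. Let $X$ be the set of slots of $B_j\setminus Z$ occupied by $a$, and let $U=\mc S\setminus(B_{j+1}\cup Z)$. The offers that $a$ keeps from $X$ have level at most $j$, whereas every slot of $U\cap N_a$ has made an offer of level $j+1$ to $a$. In the scan, no slot of $X$ is therefore spanned by $U$ together with the earlier slots of $X$. Thus $\rho_a(U\cup X)=\rho_a(U)+|X|$. Since $U\cup X\subseteq\mc S\setminus Z$, we get $|X|\leq\rho_a(\mc S\setminus Z)-\rho_a(U)$. Summing over $a$ proves the claim.
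\end{proof}

This gives our first result.

\begin{theorem}\label{theo complete}
For every admissible instance $I$, the output $Q(I)$ is an allocation of $I$, and
$$\E\,V(Q(I))\geq V^*-\eps m .$$
\end{theorem}
\begin{proof}
There is nothing to prove if the noise is not regular. Fix a regular noise and consider the terminal state of the auction on the thin instance $J$. A retired slot has made all its offers of level at most $P$. For $j\leq P$, every slot of $B_j$ is therefore occupied, and Lemma \ref{lemma count} with $Z=\emptyset$ gives
$$|B_j|\leq g(B_{j+1})\leq(1-4\delta)|B_{j+1}| .$$
Hence $|B_1|\leq(1+\delta)^{-P}n<1$. Every atom has thus received an offer from each slot of its shortlist, and so it keeps a basis. This proves that $Q=Q(I)$ is an allocation.

To estimate its value, put $u_s=\max\{\ell-2P,0\}$ if $s$ is occupied through an offer of level $\ell$, and $u_s=w_s$ if $s$ is not occupied. Then $0\leq u_s\leq w_s$. A slot $s\notin D$ with $u_s\geq1$ has made all its offers of level $2P+u_s-1$, since it is either occupied at the next level or has exhausted its list. The offers kept by $a$ are selected greedily, so they maximize the sum of $\max\{\ell-2P,0\}$ among the independent sets of offers received by $a$. Consequently,
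$$\sum_{s\in Q_a}u_s\geq\sum_{s\in T^i_a\setminus D}(u_s-1)\qquad\forall i\leq q .$$
Let $O$ be the set of occupied slots. Averaging over $i$ and summing over $a$ gives $\sum_{s\in O}u_s\geq\sum_{s\notin D}\hat L_s(u_s-1)$. Since $w_s-u_s$ vanishes outside $O$ and $\hat L_s\leq1$, we also have $\sum_{s\in O}(w_s-u_s)\geq\sum_{s\notin D}\hat L_s(w_s-u_s)$. Adding the two inequalities and using $\sum_s\hat L_s=m$, we obtain
$$V(Q)\geq\delta\sum_{s\in O}w_s\geq\sum_{s\notin D}\hat L_s(v_s-2\delta)\geq\sum_s\hat L_sv_s-2\delta m-\sum_{s\in D}\hat L_s .$$
The expectation of the last sum over the marks is at most $pm\leq\delta m$. By (\ref{value one}), the total expected loss is at most $20\delta m=\eps m$.
\end{proof}

\subsection{Data movement}

We return to a fixed thin instance. Two slots are \emph{neighbors} if they belong to a common set $N_a$. This defines a graph on $\mc S$ of maximum degree at most $d$, and connectedness will refer to this graph.

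A chain of displacements can be stopped by a mark only at a slot that has passed level $P$. The slots that may fail to do so are located as follows. Put
$$h(B)=|B\setminus D|-(1+\delta)g(B).$$
Adding slots of $D$ to a set does not increase $h$, so we can fix a minimizer $Z$ of $h$ with $D\subseteq Z$. A state is \emph{settled} if every slot outside $Z$ has made all its offers of level at most $P$.

\begin{lemma}\label{lemma settled}
Every terminal state of the hasty auction is settled, and so is the terminal state of the auction.
\end{lemma}
\begin{proof}
Consider a terminal state of the hasty auction and let $1\leq j<2P$. A slot of $B_j\setminus Z$ has no marked offer and has not exhausted its list, so it is occupied. By Lemma \ref{lemma count} and the inequality $h(B_{j+1}\cup Z)\geq h(Z)$,
$$(1+\delta)|B_j\setminus Z|\leq(1+\delta)\big(g(B_{j+1}\cup Z)-g(Z)\big)\leq|B_{j+1}\setminus Z| .$$
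Applying this for $j=P,\dots,2P-1$ gives $|B_P\setminus Z|\leq(1+\delta)^{-P}n<1$. The second claim follows from Lemma \ref{lemma order}.
\end{proof}

We will see that the components of $Z$ contain many slots of $D$ in comparison with their surplus, and we want to show that this is unlikely for a large connected set. A direct union bound is too weak. A set of surplus $t$ may have $t/(4\delta)$ elements, and counting connected sets by size would require $p$ to be exponentially small in $1/\delta$. The next lemma avoids this loss.

\begin{lemma}\label{lemma containers}
For every slot $s_0$ and every integer $t\geq1$, there is a family of at most $(d/\delta)^t$ sets, each of size at most $t/(4\delta)$, such that every connected set $B\ni s_0$ with $\sigma(B)=t$ is contained in one of them.
\end{lemma}
\begin{proof}
By submodularity, the minimizers of $\sigma$ among the supersets of a set $X$ are closed under union. Let $\overline X$ be the largest one. If $X\subseteq Y$, then $\overline X\cap\overline Y\supseteq X$, and so
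$$\sigma(\overline X\cup\overline Y)\leq\sigma(\overline X)+\sigma(\overline Y)-\sigma(\overline X\cap\overline Y)\leq\sigma(\overline Y).$$
Hence $\overline X\subseteq\overline Y$. If in addition $Y\not\subseteq\overline X$, then $\sigma(\overline Y)\geq\sigma(\overline X)+1$, because $\overline X$ is the largest minimizer and $\sigma$ is integer valued.

We explore $B$ starting from $X=\{s_0\}$. As long as some untested slot outside $\overline X$ has a neighbor in $\overline X$, we test whether the first such slot belongs to $B$, and we add it to $X$ if it does. At the end $B\subseteq\overline X$. Indeed, otherwise the connected set $B$ would contain a slot outside $\overline X$ with a neighbor in $\overline X$, and this slot would have been tested and added.

Throughout the exploration $X\subseteq B$, so
$$4\delta|\overline X|\leq\sigma(\overline X)\leq\sigma(B)=t .$$
Each positive answer increases $\sigma(\overline X)$, so there are at most $t$ of them. Each tested slot has a neighbor in the final set $\overline X$, so there are at most $dt/(4\delta)$ tests. The final set $\overline X$ is determined by $s_0$ and by the positions of the positive answers in the sequence of tests. The number of possible final sets is thus at most
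$$\sum_{i\leq t}\binom{\lfloor dt/(4\delta)\rfloor}{i}\leq\Big(\frac{ed}{4\delta}\Big)^t\leq\Big(\frac d\delta\Big)^t ,$$
and they form the required family.
\end{proof}

\begin{lemma}\label{lemma connected}
With probability $1-O(n^{-4})$, every connected set $A$ with $|A\setminus Z|\leq M$ satisfies $|A|\leq M/\delta$.
\end{lemma}
\begin{proof}
Let $X$ be a fixed set of size at most $t/(4\delta)$, and let $u=\lceil t/2\rceil$. Then
$$\P(|X\cap D|\geq t/2)\leq\Big(\frac{e|X|p}{u}\Big)^u\leq\Big(\frac{2p}{\delta}\Big)^{t/2}=\Big(\frac{\delta}{\sqrt8\,d}\Big)^t .$$
We sum this over the sets of Lemma \ref{lemma containers}, over $s_0$ and over $t\geq M\geq5\ln n$. Outside an event of probability $n\sum_{t\geq M}8^{-t/2}=O(n^{-4})$, we obtain
\begin{equation}\label{sparse}
|B\cap D|<\sigma(B)/2\quad\text{for every connected $B$ with }\sigma(B)\geq M .
\end{equation}

Assume (\ref{sparse}) and let $A$ be as in the statement. Let $C$ be the union of the connected components of $Z$ that meet $A$. No set $N_a$ meets both $C$ and $Z\setminus C$, so $g(Z)=g(C)+g(Z\setminus C)$. Hence $h(C)=h(Z)-h(Z\setminus C)\leq0$, that is,
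$$|C\cap D|\geq\sigma(C)-\delta g(C)\geq\sigma(C)-\delta|C|\geq\tfrac34\,\sigma(C).$$
The set $B=A\cup C$ is connected and $|B\setminus C|\leq M$. Since $g$ is nondecreasing,
$$\sigma(B)\leq\sigma(C)+M\leq\tfrac43\,|B\cap D|+M .$$
If $\sigma(B)\geq M$, then (\ref{sparse}) gives $\sigma(B)\leq\frac23\sigma(B)+M$. In all cases $\sigma(B)\leq3M$, and so $|A|\leq|B|\leq3M/(4\delta)$.
\end{proof}

To follow the chains, we put a \emph{token} on each active slot. When the slot acts, there are three possibilities.
\begin{itemize}
\item Its offer is rejected at once. The token stays where it is.
\item Its offer is kept and an older offer is rejected. The token moves to the vacated slot, which is a neighbor.
\item The slot retires, or its offer is kept and nothing is rejected. The token disappears.
\end{itemize}
Thus the tokens always sit exactly on the active slots, and the slots at which a given token acts during any interval of time form a connected set.

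We call an action \emph{late} if the slot has already made all its offers of level at most $P$. Suppose that the order of the actions does not depend on the marks that have not yet been read. A late action either finds the list exhausted or reads a new mark at a level above $P$. Given the past, it therefore removes the token with probability at least $\eta$. For each token,
\begin{equation}\label{late}
\P(\text{it performs more than $M$ late actions})\leq(1-\eta)^M\leq n^{-5}.
\end{equation}
This bound makes no reference to $Z$, so the dependence of $Z$ on the marks causes no difficulty.

\begin{proposition}\label{prop deletion}
Let $J$ be a thin instance and let $J'$ be obtained from it by deleting an atom $a$. With probability $1-O(n^{-4})$, the outcomes of the auction on $J$ and on $J'$ are at distance at most $2qrM/\delta$.
\end{proposition}
\begin{proof}
Run the auction on $J$ to its end, always letting the first active slot act. Strike out the offers made to $a$, and the retirements caused by marked offers addressed to $a$. The remaining actions form a legal run on $J'$. Indeed, each slot goes through its shortened list in order and the other atoms receive the same offers as before, so a slot that acts is neither occupied nor retired.

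After this partial run on $J'$, a slot can be active only if it was occupied by $a$ or had retired at an offer addressed to $a$. So there are at most $|N_a|\leq\min\{qr,n\}$ active slots. Put tokens on them and finish the run, again letting the first active slot act. By Lemma \ref{lemma order}, it ends in the outcome for $J'$. The marks read in this continuation have not been read before. By (\ref{late}), with probability at least $1-n^{-4}$, no token performs more than $M$ late actions.

Take the set $Z$ and the neighbor relation of the instance $J$. By Lemma \ref{lemma settled}, every action of the continuation at a slot outside $Z$ is late. The set $A$ of slots at which a given token acts is therefore connected and satisfies $|A\setminus Z|\leq M$. By Lemma \ref{lemma connected}, with probability $1-O(n^{-4})$, all these sets have size at most $M/\delta$.

A slot whose content differs in the two outcomes is active at some moment of the continuation, and so a token acts on it. There are at most $qrM/\delta$ such slots, and each contributes at most $2$ to the distance.
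\end{proof}

We can now prove the main result.

\begin{theorem}\label{theo movement}
There is $K=O(r^4\eps^{-21}\log^{11}n)$ such that, for any two adjacent admissible instances $I$ and $I'$,
$$\P\big(\dist(Q(I),Q(I'))>K\big)=O(n^{-3}).$$
In particular, $\E\dist(Q(I),Q(I'))=O(K)$.
\end{theorem}
\begin{proof}
For the common atoms $a$ and for $i\leq q$, the events that $T^i_a$ differs in $I$ and $I'$ are independent. By Lemma \ref{lemma change}, their expected number is at most $3qkr$. By Chernoff's bound, more than $6qkr$ of them occur with probability at most $e^{-qkr}$. Together with Lemma \ref{lemma thin}, this shows that, with probability $1-O(n^{-4})$, the noise is regular for both instances and at most $7qkr$ atoms have different shortlists or belong to only one instance. Fix such a noise. The marks are independent of it.

Delete these atoms one at a time from each of the two shortlisted instances. This takes at most $\min\{14qkr,2n\}$ deletions, each from a thin instance. The two resulting instances coincide, except possibly for a slot that lies on no shortlist and plays no role. By Proposition \ref{prop deletion} and the triangle inequality, with probability $1-O(n^{-3})$,
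$$\dist(Q(I),Q(I'))\leq K:=28\,q^2kr^2M/\delta .$$
The order of $K$ follows from $q=O(\eps^{-2}\log n)$, $k=O(\eps^{-2}\log^2n)$ and $M=O(r^2\eps^{-14}\log^7n)$. The bound on the expectation follows because the distance never exceeds $2n$.
\end{proof}

\begin{corollary}
In the storage model of Example \ref{ex: network}, with up to $r$ copies of each atom on distinct resources, the rule completes the allocation on every admissible network, and $\E\Psi\geq\max\Psi-\eps m$. If a unit $x$ joins or leaves, and the network is admissible before and after, the expected number of copies that are created, erased or moved is $O((\alpha_x+\beta_x)K)$.
\end{corollary}
\begin{proof}
The first claim follows from Theorem \ref{theo complete} and Example \ref{ex: network}. For the second, delete first the atoms of $x$ and then its slots, one at a time, leaving the values of the remaining slots unchanged. Condition (\ref{slack}) is preserved by deleting atoms, and by adding slots while the ranks $r_a$ stay fixed. All the intermediate instances are therefore admissible, and Theorem \ref{theo movement} applies to each step.
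\end{proof}

\medskip\noindent
{\bf Remark:} In Example \ref{ex: network}, the auction is not needed for feasibility when every capacity is at least $q$. Send the copies of $a$ to the resources that own the slots of $T^1_a$. The number of copies sent to $y$ is a sum of independent indicators with mean at most $(1-5\delta)\beta_y$, so some resource overflows only with probability $O(n^{-4})$. By Lemma \ref{lemma change}, the expected number of copies that change resource between adjacent instances is $O(r\eps^{-2}\log^2n)$. The large exponents in Theorem \ref{theo movement} come from the treatment of small capacities.

\subsection{Convergence time}

Both stages can be carried out by communication between an atom and its accessible slots, given the parameters $n$, $r$ and $\eps$. The tolls are computed by iterating $F$ from $0$. In one \emph{round}, each slot announces its value and its toll, and each atom reports to each accessible slot the probability of choosing it. We count rounds, allow real numbers as messages, and do not charge for local computation. In the auction, each slot has an independent Poisson clock of rate one, and it acts at a ring of its clock if it is active.

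\begin{theorem}\label{theo time}
Let $I$ be admissible. With probability $1-O(n^{-4})$, the procedure above reaches $Q(I)$ after $O(\eps^{-2}\log^3n)$ rounds of toll updates, followed by an auction that lasts a time $O(r^2\eps^{-18}\log^9n)$.
\end{theorem}
\begin{proof}
By Proposition \ref{prop contraction} and Lemma \ref{lemma loads}, the tolls $\pi^{(t)}$ after $t$ rounds satisfy $0\leq\pi_s-\pi^{(t)}_s\leq2\gamma e^{-t/(k+1)}$. By Lemma \ref{lemma substitutes}, the probability that some $T^i_a$ differs under $\pi^{(t)}$ and $\pi$ is at most $2\gamma qn\,e^{-t/(k+1)}$. This is at most $n^{-4}$ for some $t=O(k\log n)$. By Lemma \ref{lemma thin}, it remains to bound the duration of the auction on a thin instance.

Run the hasty auction with the same clocks, and start both auctions with a token on every slot. In the hasty auction, each token disappears at rate at least $\eta$. It has thus terminated by time $M$ with probability at least $1-ne^{-\eta M}\geq1-n^{-4}$. In that case, by Lemmas \ref{lemma order} and \ref{lemma settled}, the ordinary auction is settled from time $M$ on, and all its later actions outside $Z$ are late.

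By (\ref{late}) and Lemma \ref{lemma connected}, with probability $1-O(n^{-4})$, each token of the ordinary auction acts on at most $M/\delta$ different slots after time $M$. A slot acts at most $3qP+1$ times, so each token acts at most $\tau=(3qP+1)M/\delta$ times after time $M$. On the other hand, a token acts at rate one as long as it exists. The probability that it still exists at time $M+2\tau$, having acted at most $\tau$ times since time $M$, is at most $e^{-\tau/4}$. Hence, with probability $1-O(n^{-4})$, the auction is over at time $M+2\tau=O(r^2\eps^{-18}\log^9n)$.
\end{proof}

\medskip\noindent
{\bf Remark:} Theorem \ref{theo time} assumes that all units are reachable. If units switch off and on during the auction, as in \cite{FF}, some actions are postponed. By Lemma \ref{lemma order}, this affects the duration but not the final allocation, provided that every active slot eventually acts.

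\section{Conclusions}\label{sec: conclusions}

We have shown that a constant Hall slack suffices for consistent hashing on an arbitrary storage network with hard capacities and a bounded number of copies. The placement is complete, nearly optimal in expectation and independent of the history, and an elementary change moves a polylogarithmic amount of data with high probability.

Several questions remain open. (i) Our exponents are surely far from optimal, and the right dependence on $n$, $\eps$ and $r$ is not determined here. (ii) We bound the movement of stored data, while tolls and offers are recomputed after each change; it would be useful to bound the total number of messages as well. (iii) Aggregation is controlled only through the size of the atoms, and the aggregation term of the potential of \cite{FF} is not optimized. (iv) The changes are assumed to be independent of the seed, and we have no guarantee against an adversary who observes the placement.

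\end{document}
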